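\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xh}{\hat{\vec{X}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Writing on a Dirty Paper in the Presence of an Omniscient Jammer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper examines deterministic coding for the dirty paper channel when a jammer knows both the message and the Gaussian state, and hence the transmitted signal. Let $P_U$, $P_J$ and $\sigma^2$ be the user, jammer and noise powers. We prove a lower bound on the capacity that holds for every state variance. It shows that the capacity is positive exactly when $P_U>2P_J$, and for $\sigma=0$ it attains the Gilbert--Varshamov rate of spherical codes. It equals the capacity in an explicit region containing $P_J\le\min\{P_U/16,\sigma^2/3\}$, where the state costs nothing. The main result is a converse showing that the state is not always free. For fixed $P_U>2P_J$ and sufficiently large $\sigma^2$, a sufficiently strong state strictly reduces the capacity if $P_U/P_J<9-4\sqrt2$, whereas no state variance does so if $P_U/P_J>9-4\sqrt2$. The fraction of capacity lost can be arbitrarily close to one. In the limit of a strong state followed by strong noise, the capacity is determined to first order for all $P_U\ge 3P_J$.
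\end{abstract}

\section{Introduction}
Costa~\cite{costa} proved that additive Gaussian interference known to the transmitter does not lower the capacity of an AWGN channel. Budkuley, Dey and Prabhakaran~\cite{bdp14} asked whether this survives a jammer who also knows the interference. They compared two mutual information games: the \emph{Costa game}, in which the decoder does not know the state, and the \emph{Side Information (SI) game}, in which it does. The two games have the same value. In~\cite{bdp17} the same authors proved the corresponding coding theorem against a jammer who knows the message as well as the state. Their codes use shared randomness to hide the transmitted signal from the jammer. They set aside the deterministic coding capacity of this model as a hard problem.

We study that problem. When the code is deterministic the jammer is \emph{omniscient}: it knows everything except the channel noise. With neither state nor noise, this is the problem of packing spherical caps. Blachman~\cite{blachman} showed that positive rates are then possible exactly when the user has more than twice the jammer's power, and that the Gilbert--Varshamov (GV) rate is achievable. To our knowledge the optimal rate is still unknown; see~\cite{zhang} for an overview and~\cite{kl,salmon} for upper bounds. Channel noise can make such problems tractable. For finite alphabets without a random state, Csisz\'ar and K\"orner~\cite{ck} determined the capacity when a mutual information term is more restrictive than a GV-type term. For the Gaussian channel, the relevant mutual information is the value of M\'edard's correlated jamming game~\cite{medard}.

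Less is known when there is a state. Chen and Wornell~\cite{cw} considered the noiseless case as a watermarking problem with bounded attacks, and analysed it through the minimum distance of quantization index modulation. Sarwate and Gastpar~\cite{sg} studied deterministic dirty paper codes against a jammer who knows neither the message nor the state. In their model the state can help the user.

We obtain two results. The first is a coding theorem valid for every state variance. It gives the exact capacity in an explicit region, and there the conclusion of~\cite{bdp14} remains true: revealing the state to the decoder gains nothing. The second is a converse, valid for all codes in the limit of a strong state, which shows that this conclusion is false in general. At low signal-to-noise ratio (SNR) the two results meet. They locate the transition at the power ratio $9-4\sqrt2\approx3.34$, and they give the first-order strong-state capacity for every power ratio of at least $3$. For ratios between $2$ and $3$ we prove a strict loss but do not determine its exact size.

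Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. The coding theorem is proved in Section~\ref{sec:user} and the converse in Section~\ref{sec:jammer}. Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Description}\label{sec:model}
\subsection{The Dirty Paper Setup with an Omniscient Jammer}
Logarithms are natural. On $\mathbb{R}^n$ we use the \emph{normalized} inner product $\ip{\vec x}{\vec y}=\frac1n\sum_i x_iy_i$ and norm $|\vec x|=\ip{\vec x}{\vec x}^{1/2}$. Distances, radii and unit vectors refer to this norm. The channel output is
\[
\vec Y=\vec X+\vec S+\vec J+\vec Z,
\]
where $\vec S\sim\mathcal N(0,\sigma_S^2\vec I_n)$ and $\vec Z\sim\mathcal N(0,\sigma^2\vec I_n)$ are independent. The user and the jammer have powers $P_U,P_J>0$. Thus $|\vec X|\le p$ and $|\vec J|\le\lambda$, where
\[
p=\sqrt{P_U},\qquad \lambda=\sqrt{P_J}.
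\]
A code with $M$ messages consists of a deterministic encoder $\vec X=f(m,\vec S)$ and a decoder $g(\vec Y)$, both Borel. The jammer knows the code, $m$ and $\vec S$. The error probability of message $m$ is therefore
\[
\epsilon_m=\E\Big[\sup_{|\vec j|\le\lambda}\PP\big(g(f(m,\vec S)+\vec S+\vec j+\vec Z)\ne m\,\big|\,\vec S\big)\Big].
\]

\begin{definition}[Capacity]
The capacity $C(\sigma_S^2)$ of the Costa channel is the supremum of the rates $R$ for which there are codes with $M\ge e^{nR}$ and $\max_m\epsilon_m\to0$. The capacity $C_{SI}$ of the SI channel is defined in the same way, with a decoder $g(\vec Y,\vec S)$.
\end{definition}

Using the average of the $\epsilon_m$ gives the same capacities, since the worse half of the messages can be discarded. If $\vec S=\vec S_1+\vec S_2$ with independent Gaussian summands, fixing a good value of $\vec S_2$ turns a code for $\vec S$ into a code for $\vec S_1$. Hence $C(\sigma_S^2)$ is non-increasing. Fixing a good value of $\vec S$ likewise gives $C_{SI}\le C(0)$, and equality holds because an informed decoder can subtract $\vec S$. Therefore
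\[
C_\infty:=\lim_{\sigma_S\to\infty}C(\sigma_S^2)\ \le\ C(\sigma_S^2)\ \le\ C(0)=C_{SI}.
\]
The analogue of Costa's theorem would be the equality $C_\infty=C_{SI}$.

\subsection{Benchmarks in the Absence of a State}
We will use the abbreviations
\[
\rho=\sqrt2\,\lambda,\qquad \Delta=p-\rho,\qquad \kappa=\rho-\lambda,\qquad q=p-\lambda=\Delta+\kappa .
\]
For $P_U>2P_J$, the GV rate~\cite{blachman} and the value of the correlated jamming game~\cite{medard} are
\[
R_{GV}=\frac12\log\frac{P_U^2}{4P_J(P_U-P_J)},\qquad
C_M=\begin{cases}\frac12\log\dfrac{P_U}{P_J+\sigma^2},&\sigma^2\le\lambda q,\\[3mm]
\frac12\log\Big(1+\dfrac{q^2}{\sigma^2}\Big),&\sigma^2\ge\lambda q.\end{cases}
\]

\section{The Main Results}\label{sec:main}
For $d\ge0$, define the two radii
\[
r_N(d)=\sqrt{(d+\lambda)^2+\sigma^2},\qquad
r_J(d)=\max_{0\le\phi\le\pi/2}\,(2\lambda\sin\phi+d\sin2\phi).
\]
For $P_U>2P_J$, direct substitution gives
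\begin{equation}\label{eq:dstar}
C_M=\log\frac{d^*+p}{r_N(d^*)},\qquad\text{where } d^*=\max\{0,\ \sigma^2/q-\lambda\}.
\end{equation}

\begin{theorem}\label{thm:lower}
For all $\sigma\ge0$ and $\sigma_S\ge0$,
\[
C(\sigma_S^2)\ \ge\ \sup_{d\ge0}\ \log\frac{d+p}{\max\{r_N(d),r_J(d)\}} .
\]
\end{theorem}

\begin{corollary}\label{cor:free}
The following hold for every $\sigma_S\ge0$.
\begin{enumerate}
\item[(a)] $C(\sigma_S^2)>0$ if and only if $P_U>2P_J$.
\item[(b)] If $P_U>2P_J$ and $r_J(d^*)\le r_N(d^*)$, then $C(\sigma_S^2)=C_{SI}=C_M$. This holds in particular when $P_J\le\min\{P_U/16,\sigma^2/3\}$.
\item[(c)] If $P_U>2P_J$ and $\sigma=0$, then $C(\sigma_S^2)\ge R_{GV}$.
\end{enumerate}
\end{corollary}

Any improvement of the rate in (c) would give spherical codes exponentially larger than the GV bound. We now state the converse. Its hypothesis on the powers is equivalent to $0<\Delta\le\kappa$.

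\begin{theorem}\label{thm:upper}
Let $\sigma>0$ and $2<P_U/P_J\le9-4\sqrt2$. With $\omega=\min\{\kappa-\Delta,\ \kappa/4\}$,
\[
\sigma^2C_\infty\ \le\ \min\Big\{\frac{q^2-\omega^2}{2},\ \ 2q\sqrt{p\Delta}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:low}
Fix $P_U>2P_J$. For all sufficiently large $\sigma^2$ we have $C_{SI}=\frac12\log(1+q^2/\sigma^2)$. Moreover:
\begin{enumerate}
\item[(a)] For all sufficiently large $\sigma^2$,
\[
C_\infty=C_{SI}\ \text{ if }\ P_U/P_J>9-4\sqrt2,\qquad
C_\infty<C_{SI}\ \text{ if }\ P_U/P_J<9-4\sqrt2 .
\]
\item[(b)] If $P_U\ge3P_J$, then
\[
\lim_{\sigma\to\infty}\sigma^2C_\infty=
\begin{cases}
2(\sqrt2-1)\sqrt{P_J}\,\big(\sqrt{P_U}-\sqrt{2P_J}\big),& P_U/P_J\le9-4\sqrt2,\\[1mm]
\frac12\big(\sqrt{P_U}-\sqrt{P_J}\big)^2,&P_U/P_J\ge9-4\sqrt2 .
\end{cases}
\]
\item[(c)] The quantity $\limsup_{\sigma\to\infty}C_\infty/C_{SI}$ tends to $0$ as $P_U/P_J\downarrow2$.
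\end{enumerate}
\end{corollary}

Whenever $C_\infty<C_{SI}$, there is a loss at every sufficiently large finite $\sigma_S^2$. For example, let $P_U=3$, $P_J=1$ and $\sigma^2=100$. Theorem~\ref{thm:upper} gives $C_\infty<2.64\times10^{-3}$, while Lemma~\ref{lem:si} below gives $C_{SI}>2.67\times10^{-3}$.

\section{The Achievability Analysis}\label{sec:user}
Both channels will use nearest neighbour decoding. In the next lemma, the origin plays the role of the correct codeword and $\Pi$ is the set of its competitors.

\begin{lemma}\label{lem:nn}
Fix $\ell,\eta,c>0$ and $r>\sqrt{\ell^2+\sigma^2}$. Let $\Pi\subset\mathbb R^n\setminus\{0\}$ be a Poisson process, or a finite set of independent random points. Suppose that every ball of radius $r$ contains at most $e^{-cn}$ points of $\Pi$ in expectation. Call $\vec w$ \emph{safe} if
\[
|\vec w|\le\ell\quad\text{and}\quad \frac{|\vec u|}2-\frac{\ip{\vec w}{\vec u}}{|\vec u|}\ge\eta\ \text{ for all }\vec u\in\Pi .
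\]
Then, with probability $1-o(1)$ over $\Pi$, every safe $\vec w$ satisfies
\[
\PP_{\vec Z}\big(|\vec w+\vec Z-\vec u|\le|\vec w+\vec Z|\text{ for some }\vec u\in\Pi\big)\le o(1).
\]
Both $o(1)$ terms depend only on $n,\ell,\eta,c,r,\sigma$.
\end{lemma}
\begin{proof}
The case $\sigma=0$ is immediate, so let $\sigma>0$. Choose $\delta>0$ with $r-\delta>\sqrt{\ell^2+\sigma^2}$. Then $\PP(|\vec w+\vec Z|>r-\delta)\to0$ uniformly over $|\vec w|\le\ell$. Take a $\delta$-net of this ball with at most $(1+2\ell/\delta)^n$ points.

Let $\vec w$ be safe, and let $\vec w'$ be a net point within $\delta$ of it. A given $\vec u$ causes an error only if $\ip{\vec Z}{\vec u}\ge\eta|\vec u|$, which has probability at most $\tau=e^{-n\eta^2/(2\sigma^2)}$. Hence the probability in question is at most $o(1)+\Sigma(\vec w')$, where
\[
\Sigma(\vec w')=\sum_{\vec u\in\Pi}\min\big\{\tau,\ \PP_{\vec Z}(|\vec w'+\vec Z-\vec u|\le r)\big\}.
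\]
Fubini's theorem gives $\E\,\Sigma(\vec w')\le e^{-cn}$. Since $e^x-1\le2x$ on $[0,1]$, for either type of $\Pi$ we have $\E\, e^{\Sigma(\vec w')/\tau}\le\exp(2e^{-cn}/\tau)$. Thus $\Sigma(\vec w')>2e^{-cn}+n^2\tau$ with probability at most $e^{-n^2}$. A union bound over the net completes the proof.
\end{proof}

\subsection{The Side Information Channel}
The following is a Gaussian counterpart of the theorem in~\cite{ck}. Its upper bounds are the standard ones from~\cite{blachman,medard}.

\begin{lemma}\label{lem:si}
If $P_U\le2P_J$, then $C_{SI}=0$. Otherwise, $\min\{C_M,R_{GV}\}\le C_{SI}\le C_M$.
\end{lemma}
\begin{proof}
We may take $\sigma_S=0$. If $\max_m\epsilon_m<1/2$, any two codewords are more than $2\lambda$ apart, since otherwise the jammer can move both to their midpoint. For $P_U\le2P_J$ their inner products are then negative, so $M\le n+1$.

Now let $P_U>2P_J$. Suppose the jammer sends $-\beta\vec X$ plus white Gaussian noise of variance $v$, where $\beta^2P_U+v<P_J$. This is feasible with probability tending to one, and it creates an AWGN channel with SNR $(1-\beta)^2P_U/(v+\sigma^2)$. Letting $\beta\uparrow\min\{\lambda/p,(P_J+\sigma^2)/P_U\}$ and $v\uparrow P_J-\beta^2P_U$ gives $C_{SI}\le C_M$.

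Finally, let $0<R<\min\{C_M,R_{GV}\}$ and $M=\lceil e^{nR}\rceil$. Choose $r>r_N(d^*)$ with $R<\log((d^*+p)/r)$. Choose $\vartheta<\pi/2$ with $\eta:=p\sin(\vartheta/2)-\lambda>0$ and $R<-\log\sin\vartheta$. Draw $\vec U_1,\dots,\vec U_M$ independently and uniformly on the sphere of radius $d^*+p$. Send $\vec X_m=p\vec U_m/(d^*+p)$, and decode to the nearest $\vec U_{m'}$.

A cap of half-angle $\phi\le\pi/2$ has normalized area at most $\sin^{n-1}\phi$. So a ball of radius $r$ contains at most $M(r/(d^*+p))^{n-1}$ of the points in expectation. Also, for a given $m$, with probability $1-o(1)$ every other point makes an angle of at least $\vartheta$ with $\vec U_m$. In that case $\vec X_m$ is on the correct side of each bisecting hyperplane, at distance at least $p\sin(\vartheta/2)$. Hence $\vec X_m+\vec J-\vec U_m$ is safe for $\Pi=\{\vec U_{m'}-\vec U_m:m'\neq m\}$ and $\ell=d^*+\lambda$, for every feasible $\vec J$. By Lemma~\ref{lem:nn}, the ensemble average of $\epsilon_m$ tends to zero.
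\end{proof}

\subsection{The Costa Channel}
We use Costa's scheme with coefficient $\alpha=p/(d+p)$, in the quantization form of~\cite{cw,esz}, with a Poisson codebook as in~\cite{ab}. For $d>0$ the signal $\vec S+\vec X$ is not a codebook point, so the minimum distance of the codebook is not the relevant quantity. We control instead the distance from this signal to the boundary of its decoding region.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $d\ge0$, radii $r'>r>\max\{r_N(d),r_J(d)\}$, and a rate $0<R<\log((d+p)/r')$. Let $M=\lceil e^{nR}\rceil$. Take independent homogeneous Poisson processes $\Pi_1,\dots,\Pi_M$, each having on average $1/M$ points in a ball of radius $r'$.

Given $m$ and $\vec S$, let $\vec U$ be the point of $\Pi_m$ nearest to $\vec S$. If $|\vec U-\vec S|\le d+p$, the encoder sends
\[
\vec X=\frac{p}{d+p}(\vec U-\vec S).
\]
Otherwise it sends $0$. The latter event has probability $\exp\{-((d+p)/r')^n/M\}\to0$, and we disregard it. The decoder outputs the index of the process containing the point nearest to $\vec Y$.

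Condition on $\vec S$ and $\Pi_m$. The set $\Pi=\bigcup_{m'\ne m}(\Pi_{m'}-\vec U)$ is Poisson, with at most $(r/r')^n$ points on average in a ball of radius $r$. The vector $\vec S+\vec X-\vec U$ has norm at most $d$ and lies on the line $\mathcal L$ spanned by $\vec S-\vec U$. Put $\eta=(r-r_J(d))/2$.

Consider the points $\vec u\in\Pi$ with $|\vec u|\le2(d+\lambda+\eta)$. By the formula for the volume of a cylinder, the expected number of them within distance $r$ of $\mathcal L$ is $O(\sqrt n)(r/r')^n$. So with probability $1-o(1)$ each of them satisfies $|\vec u|\sin\phi>r$, where $\phi\in[0,\pi/2]$ is its angle with $\mathcal L$. For any feasible $\vec J$, the vector $\vec w=\vec S+\vec X+\vec J-\vec U$ then satisfies
\[
\frac{|\vec u|}2-\frac{\ip{\vec w}{\vec u}}{|\vec u|}
\ \ge\ \frac{r}{2\sin\phi}-d\cos\phi-\lambda
\ =\ \frac{r-d\sin2\phi-2\lambda\sin\phi}{2\sin\phi}\ \ge\ \eta .
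\]
For the longer points $\vec u$, the same bound follows from $|\vec w|\le d+\lambda$. Thus $\vec w$ is safe with $\ell=d+\lambda$. By Lemma~\ref{lem:nn}, the ensemble average of $\epsilon_m$ tends to zero. Some realization of the code therefore has vanishing average error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Writing $\phi=\pi/4+x$ gives
\begin{equation}\label{eq:rJ}
r_J(d)=\max_{|x|\le\pi/4}\big\{\rho\cos x+\rho\sin x+d-2d\sin^2x\big\}\le d+\rho+\frac{\lambda^2}{4d}.
\end{equation}
Also, $r_N(d)-d\to\lambda$ as $d\to\infty$. So the bound of Theorem~\ref{thm:lower} is positive when $p>\rho$. With Lemma~\ref{lem:si}, this proves (a).

The first assertion of (b) follows from~\eqref{eq:dstar}, Theorem~\ref{thm:lower} and Lemma~\ref{lem:si}. For the second, note that $r_J(d)\le d+2\lambda$, so it suffices to have $\sigma^2\ge2\lambda d^*+3\lambda^2$. If $d^*=0$, this is assumed. If $d^*>0$, then $\sigma^2=q(d^*+\lambda)\ge3\lambda(d^*+\lambda)$.

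For (c), take $d=pP_J/(P_U-2P_J)$. The concave function $2\lambda\sin\phi+d\sin2\phi$ is stationary at $\cos\phi=\lambda/p$, where it equals $(d+p)\sin2\phi$. Since $r_N(d)=d+\lambda\le r_J(d)$, the rate obtained is $-\log\sin2\phi=R_{GV}$.
\end{proof}

\section{The Converse Analysis}\label{sec:jammer}
A code must withstand two attacks. The jammer can push two signals to their midpoint, or it can cancel part of the transmitted signal and leave the rest to the noise. We show that, with a strong state, the two requirements conflict.

The link between them is the score of the output, that is, the gradient of its log-density given the message. To use its power efficiently, the user must align its signal with this score. If the score is also small, a large volume lies close to the signals of each message, and the midpoint attack succeeds. If the score is large, the noise destroys information quickly.

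\subsection{Reduction to a Single Message}
Throughout this section, $\sigma>0$, $0<\Delta\le\kappa$ and $0<R<C_\infty$. There is then a sequence of codes with $n\to\infty$, $\sigma_S\to\infty$, $M\ge e^{nR}$ and $\epsilon=\max_m\epsilon_m\to0$. Until the end of the proof of Theorem~\ref{thm:upper}, $o(1)$ terms refer to this sequence. Let $\mu$ denote both the law of $\vec S$ and its density. Put $\rho_n=\rho\sqrt{1-1/n}$, and define
\begin{align*}
\mathcal A_m&=\{\vec a:\ \PP(g(\vec a+\vec j+\vec Z)=m)>1/2\ \text{ for all }|\vec j|\le\lambda\},\\
\mathcal N_m&=\{\vec v:\ \mathrm{dist}(\vec v,\mathcal A_m)<\rho_n\},\qquad \mathcal D_m=g^{-1}(m).
\end{align*}
The midpoint attack shows that points of different sets $\mathcal A_m$ are more than $2\lambda$ apart. Suppose $\vec v$ lies in $N$ of the sets $\mathcal N_m$, with corresponding points $\vec a_1,\dots,\vec a_N$. The usual Plotkin computation gives
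\[
4\lambda^2N(N-1)\le\sum_{i,j}|\vec a_i-\vec a_j|^2\le2N\sum_i|\vec a_i-\vec v|^2\le4\lambda^2N^2(1-1/n),
\]
so $N\le n$. The sets $\mathcal D_m$ are disjoint. Hence some message $m$ satisfies
\begin{equation}\label{eq:small}
\mu(\mathcal N_m)+\mu(\mathcal D_m)\le(n+1)e^{-nR}.
\end{equation}
Fix this message. Let $\Xh=f(m,\vec S)/p$ and $\vec T=\vec S+p\Xh$. Then $|\Xh|\le1$, and Markov's inequality gives $\PP(\vec T\in\mathcal A_m)\ge1-2\epsilon$.

Let $\vec G\sim\mathcal N(0,\vec I_n)$ be independent of $\vec S$. For $\theta,t>0$, define
\[
\vec Y_{\theta,t}=\vec S+\theta\Xh+\sqrt t\,\vec G,\qquad F(\theta,t)=\frac1n\big[h(\vec S)-h(\vec Y_{\theta,t})\big].
\]

\begin{claim}\label{cl:F}
$F(\theta,t)\le\theta^2/(2t)$, and $F(q,\sigma^2)\ge R-o(1)$.
\end{claim}
\begin{proof}
Write $\vec Y=\vec Y_{\theta,t}$. We have $nF=h(\vec S|\vec Y)-h(\vec Y|\vec S)\le h(\vec S-\vec Y)-h(\sqrt t\,\vec G)$. Since $\E|\vec S-\vec Y|^2\le\theta^2+t$, this is at most $\frac n2\log(1+\theta^2/t)$, which proves the first bound.

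For $(\theta,t)=(q,\sigma^2)$, the vector $\vec Y$ is the channel output under the feasible attack $\vec J=-\lambda\Xh$. So it lies in $\mathcal D_m$ with probability at least $1-\epsilon$. By data processing and~\eqref{eq:small},
\[
R-o(1)\le\frac1nD(P_{\vec Y}\|\mu)=F(q,\sigma^2)+\frac{\E|\vec Y|^2-\sigma_S^2}{2\sigma_S^2}.
\]
The last term is $O(1/\sigma_S)$.
\end{proof}

For fixed $(\theta,t)$, the score of $\vec Y=\vec Y_{\theta,t}$ is $\Psi=-\E[\vec G|\vec Y]/\sqrt t$. Let $\vec e=\vec e(\vec Y)$ be the unit vector $\Psi/|\Psi|$, or a fixed unit vector if $\Psi=0$. Define the random variables
\[
\xi=\ip{\Xh}{\vec e}\in[-1,1],\qquad \zeta=-\ip{\vec G}{\vec e}/\sqrt t .
\]
Then $\E[\zeta|\vec Y]=|\Psi|$. Both $\zeta$ and $|\Psi|$ have fourth moment at most $3/t^2$.

De Bruijn's identity gives $\partial_tF=-\frac12\E|\Psi|^2$. We also have $\partial_\theta F=\E\ip{\Xh}{\Psi}$. This follows from the formula of~\cite{pv}, applied to the input $(\vec S,\Xh)$: in a linear channel with standard Gaussian noise, the gradient of the mutual information with respect to the channel matrix is that matrix times the MMSE matrix. Thus, along any increasing smooth path $\theta=\theta(t)$,
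\begin{equation}\label{eq:deriv}
\frac{d}{dt}F(\theta(t),t)=\E\Big[\theta'(t)\,\xi\,|\Psi|-\frac12|\Psi|^2\Big]\ \le\ \frac{\theta'(t)^2}{2}\,\E[\xi_+^2],
\end{equation}
where $x_+=\max\{x,0\}$.

\subsection{A Constraint on the Score}
We need an interpolation lemma. It is a version for sets of the displacement convexity of McCann~\cite{mccann}, taken along the generalized geodesics of~\cite{ags}.

\begin{lemma}\label{lem:interp}
Let $\vec T'$ take values in a finite set $\mathcal A\subset\mathbb R^n$. For $i=0,1$, let $\vec V_i$ be a random vector whose law is at most $K_i\mu$, with $|\vec V_i-\vec T'|\le r_i$ almost surely. Then, for $\beta,\delta\in(0,1)$ and $r=(1-\beta)r_0+\beta r_1$,
\[
\mu\{\vec v:\ \mathrm{dist}(\vec v,\mathcal A)\le(1+\delta)^2r\}\ \ge\ \frac{\delta^2}{4K_0^{1-\beta}K_1^\beta}.
\]
\end{lemma}
\begin{proof}
Let $\vec T'$ take the distinct values $\vec a_j$ with probabilities $\pi_j>0$. Replace each pair $(\vec V_i,\vec T')$ by a coupling of the same marginals that minimizes $\E|\vec V_i-\vec T'|^2$. Let $b_{ij}=\E[\,|\vec V_i-\vec a_j|\mid\vec T'=\vec a_j]$. Then $\sum_j\pi_jb_{ij}\le r_i$.

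Let $\mathcal B_{ij}$ be the part of the conditional support of $\vec V_i$, given $\vec T'=\vec a_j$, that lies within distance $(1+\delta)b_{ij}$ of $\vec a_j$. This set is compact, and Markov's inequality gives $K_i\mu(\mathcal B_{ij})\ge\pi_j\delta/2$. Gaussian measures are log-concave~\cite{prekopa}. Hence the Minkowski combination $\mathcal B_j=(1-\beta)\mathcal B_{0j}+\beta\mathcal B_{1j}$ satisfies
\[
\mu(\mathcal B_j)\ge\mu(\mathcal B_{0j})^{1-\beta}\mu(\mathcal B_{1j})^\beta\ge\frac{\pi_j\delta}{2K_0^{1-\beta}K_1^\beta}.
\]
An optimal quadratic coupling has monotone support~\cite[Ch.~6]{ags}. That is, $\ip{\vec v-\vec v'}{\vec a_j-\vec a_l}\ge0$ for $\vec v\in\mathcal B_{ij}$ and $\vec v'\in\mathcal B_{il}$. By linearity, the same inequality holds for $\vec v\in\mathcal B_j$ and $\vec v'\in\mathcal B_l$. So for $j\ne l$ the set $\mathcal B_j\cap\mathcal B_l$ lies in a hyperplane and has measure zero.

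Finally, $\mathcal B_j$ lies within distance $(1+\delta)b_j$ of $\vec a_j$, where $b_j=(1-\beta)b_{0j}+\beta b_{1j}$. Since $\sum_j\pi_jb_j\le r$, the indices with $b_j\le(1+\delta)r$ have total probability at least $\delta/2$. Summing $\mu(\mathcal B_j)$ over these indices proves the lemma.
\end{proof}

For fixed $(\theta,t)$, call $(\xi_0,\zeta_0)$ an \emph{essential value} if
\[
\limsup_{n}\PP(|\xi-\xi_0|<\delta,\ |\zeta-\zeta_0|<\delta)>0\quad\text{for every }\delta>0.
\]
If a continuous function $\chi$ is nonpositive at all essential values, then $\chi(\xi,\zeta)_+\to0$ in probability. Indeed, the laws of $(\xi,\zeta)$ are tight, and any compact set containing no essential value has probability tending to zero.

\begin{lemma}\label{lem:shear}
Let $(\xi_0,\zeta_0)$ be an essential value. For real $u$, put
\[
k(u)=u\zeta_0+\frac{\theta^2-2\theta u\xi_0+u^2}{2t},\qquad L(u)=\sqrt{p^2-2pu\xi_0+u^2}.
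\]
Then $k(u)\ge0$. If $L(u)<\rho$, then also
\begin{equation}\label{eq:key}
k(u)\ \ge\ \frac{R}{\Delta}\,\big(p-L(u)\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1)$. Let $\Omega$ be the event
\[
|\xi-\xi_0|<\delta,\quad|\zeta-\zeta_0|<\delta,\quad|\ip{\vec G}{\Xh}|<\delta,\quad|\vec S|\le2\sigma_S,\quad\vec T\in\mathcal A_m .
\]
It is determined by $(\vec S,\vec Y)$. The last three conditions hold with probability tending to one, so $\PP(\Omega)\ge c>0$ along a subsequence. We restrict attention to this subsequence. The constants in $O(\cdot)$ below do not depend on $n$ or $\delta$.

Set $\vec V=\vec S+u\,\vec e(\vec Y)$. Then $\vec V-\vec T=u\vec e-p\Xh$ and $\vec Y-\vec V=\theta\Xh+\sqrt t\,\vec G-u\vec e$. Expanding the squares shows that on $\Omega$,
\[
|\vec V-\vec T|^2\le L(u)^2+O(\delta),\qquad
|\vec Y-\vec V|^2-t|\vec G|^2\le2t\,k(u)+O(\delta).
\]
Also, $|\vec V|^2-|\vec S|^2\le4|u|\sigma_S+u^2=o(\sigma_S^2)$ on $\Omega$. Let $\gamma_t$ be the $\mathcal N(0,t\vec I_n)$ density. On $\Omega$, the joint density of $(\vec S,\vec Y)$ therefore satisfies
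\[
\mu(\vec S)\,\gamma_t(\sqrt t\,\vec G)\ \le\ K\,\mu(\vec V)\,\gamma_t(\vec Y-\vec V),\qquad K=e^{n(k(u)+O(\delta)+o(1))}.
\]
The map $(\vec s,\vec y)\mapsto(\vec s+u\,\vec e(\vec y),\vec y)$ is a translation for each $\vec y$, so it preserves Lebesgue measure. Changing variables and integrating over $\vec y$ gives
\begin{equation}\label{eq:density}
\PP(\Omega\cap\{\vec V\in\mathcal B\})\le K\mu(\mathcal B)\quad\text{for every Borel set }\mathcal B.
\end{equation}
Taking $\mathcal B=\mathbb R^n$ gives $K\ge c$. Letting $n\to\infty$ and then $\delta\to0$ proves $k(u)\ge0$.

Now suppose $L(u)<\rho$. Choose $\beta$ with $\Delta/(p-L(u))<\beta<1$, so that $(1-\beta)p+\beta L(u)<\rho$. Condition on $\Omega$. Then $\vec T$ is bounded, so it lies within $\delta$ of a random vector $\vec T'$ taking finitely many values in $\mathcal A_m$. By~\eqref{eq:density}, Lemma~\ref{lem:interp} applies with
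\[
(\vec V_0,K_0,r_0)=(\vec S,\ 1/c,\ p+\delta),\qquad
(\vec V_1,K_1,r_1)=\big(\vec V,\ K/c,\ L(u)+O(\sqrt\delta)\big).
\]
For small $\delta$ and large $n$ we have $(1+\delta)^2r<\rho_n$, and so $\mu(\mathcal N_m)\ge c\,\delta^2K^{-\beta}/4$. Comparing with~\eqref{eq:small} gives $R\le\beta k(u)+O(\delta)$. Let $\delta\to0$ and then $\beta\downarrow\Delta/(p-L(u))$.
\end{proof}

We next extract a linear constraint from Lemma~\ref{lem:shear}.

\begin{claim}\label{cl:linear}
If $\Delta\le\theta\le q$ and $\theta/t\le H\le R/\Delta$, then every essential value satisfies $\zeta_0\ge H(4\xi_0-3)$.
\end{claim}
\begin{proof}
Put $\nu=1-\xi_0\ge0$. We must show that $\zeta_0/H\ge1-4\nu$. Note that
\[
k(u)=u\zeta_0+\frac{(u-\theta)^2+2\theta u\nu}{2t},\qquad L(u)^2=(p-u)^2+2pu\nu .
\]
The inequality $k(\theta)\ge0$ gives $\zeta_0\ge-\theta\nu/t\ge-H\nu$. This suffices when $\nu\ge1/3$.

Let $\nu<1/3$. Since $p\le(2\sqrt2-1)\lambda$, we have
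\[
q<p/2,\qquad \rho^2>7p^2/12,\qquad \rho>3p/4 .
\]
The function $L$ is strictly decreasing on $[0,p/2]$, with $L(0)=p>\rho$ and $L(p/2)^2<7p^2/12<\rho^2$. So there is a unique $u_0\in(0,p/2)$ with $L(u_0)=\rho$. By continuity, \eqref{eq:key} holds on all of $[u_0,p/2]$. Using $R/\Delta\ge H$ and $1/t\le H/\theta$, we get
\begin{equation}\label{eq:lin}
\frac{\zeta_0}{H}\ \ge\ \frac{p-L(u)}{u}-\frac{(u-\theta)^2}{2\theta u}-\nu,\qquad u_0\le u\le p/2 .
\end{equation}

If $\theta\ge u_0$, take $u=\theta$. Since $L(\theta)\le p-\theta+p\theta\nu/(p-\theta)\le p-\theta+2\theta\nu$, we obtain $\zeta_0/H\ge1-3\nu$.

If $\theta<u_0$, take $u=u_0$. The equation $L(u)=\rho$ can be written in the two forms
\[
2pu\nu=(u-\Delta)(\rho+p-u),\qquad u(2p\xi_0-u)=\Delta(p+\rho).
\]
Therefore
\[
\frac{\zeta_0}{H}+\nu\ \stackrel{(a)}{\ge}\ \frac\Delta u-\frac{(u-\Delta)^2}{2\Delta u}
\ =\ 1-\frac{u-\Delta}{2u}\Big(1+\frac u\Delta\Big)
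\ \stackrel{(b)}{=}\ 1-\frac{p\nu}{\rho+p-u}\Big(1+\frac u\Delta\Big)
\ \stackrel{(c)}{\ge}\ 1-\frac{68}{25}\nu .
\]
Here, $(a)$ follows from~\eqref{eq:lin} and $\Delta\le\theta<u$, and $(b)$ uses the first form. For $(c)$, we have $\rho+p-u\ge5p/4$, while the second form gives $u/\Delta\le2p/(4p/3-p/2)=12/5$. As $68/25<3$, the claim follows.
\end{proof}

\subsection{The Capacity Loss}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first bound, suppose that we can choose $R$ with $(q^2-\omega^2)/(2\sigma^2)<R<C_\infty$. Put
\[
H=\frac{q+\omega}{\sigma^2},\qquad\theta_1=q-4\omega,\qquad t_1=\frac{\theta_1}{H}=\sigma^2-\frac{5\omega}{H}.
\]
Since $\omega\le\kappa-\Delta$, we have $2\Delta\le q-\omega$, and hence $H\Delta<R$. Since $\omega\le\kappa/4$, we have $\theta_1\ge\Delta$. Consider the path
\[
\theta(t)=\theta_1+\tfrac45H(t-t_1),\qquad t_1\le t\le\sigma^2 .
\]
It ends at $\theta(\sigma^2)=q$, and Claim~\ref{cl:linear} applies at each of its points. So for each fixed $t$, the variable $(\xi-\frac34-\frac{\zeta}{4H})_+$ tends to zero in probability. The fourth moment bounds and the identity $\E[\zeta|\vec Y]=|\Psi|$ then give
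\[
\E[\xi|\Psi|]\le\frac34\E|\Psi|+\frac1{4H}\E|\Psi|^2+o(1).
\]
Substituting in~\eqref{eq:deriv},
\[
\frac{d}{dt}F(\theta(t),t)\le\E\Big[\frac35H|\Psi|-\frac3{10}|\Psi|^2\Big]+o(1)\le\frac3{10}H^2+o(1).
\]
By~\eqref{eq:deriv}, the derivative is also at most $H^2/2$ for all $n$ and $t$. So Fatou's lemma allows us to integrate the limiting bound. Together with Claim~\ref{cl:F}, this yields
\[
R\ \le\ \frac{\theta_1^2}{2t_1}+\frac3{10}H^2\cdot\frac{5\omega}{H}\ =\ \frac{H(q-\omega)}2\ =\ \frac{q^2-\omega^2}{2\sigma^2},
\]
which is a contradiction.

For the second bound, take any $0<R<C_\infty$. Fix $0<\theta\le q$ and $0<t\le\sigma^2$, and let $(\xi_0,\zeta_0)$ be an essential value with $\xi_0>0$. The inequality $k(-\theta)\ge0$ gives $\zeta_0\le\theta(1+\xi_0)/t$. Hence, for $u=p\xi_0$,
\[
k(u)\le\frac{(\theta+u)^2}{2t}\le\frac{2p^2}{t},\qquad p-L(u)=p-p\sqrt{1-\xi_0^2}\ge\frac{p\xi_0^2}2 .
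\]
If $L(u)<\rho$, then~\eqref{eq:key} gives $p-L(u)\le2p^2\Delta/(Rt)$. If $L(u)\ge\rho$, then $p-L(u)\le\Delta$, and the same bound holds because $Rt\le q^2/2$ by Claim~\ref{cl:F}. In both cases $\xi_0^2\le4p\Delta/(Rt)$. It follows that $\limsup_n\E[\xi_+^2]\le4p\Delta/(Rt)$.

Now use the path $\theta(t)=qt^2/\sigma^4$ for $0<t\le\sigma^2$. Along it, $F\le\theta^2/(2t)\to0$ as $t\to0$. By~\eqref{eq:deriv}, Fatou's lemma and Claim~\ref{cl:F},
\[
R\le\int_0^{\sigma^2}\frac12\Big(\frac{2qt}{\sigma^4}\Big)^2\frac{4p\Delta}{Rt}\,dt=\frac{4q^2p\Delta}{R\sigma^4}.
\]
Thus $\sigma^2R\le2q\sqrt{p\Delta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
Here $\Delta>0$ is arbitrary, and limits are taken as $\sigma\to\infty$. Since $C_M\to0$ and $R_{GV}>0$ is fixed, Lemma~\ref{lem:si} gives $C_{SI}=C_M$ for large $\sigma$. In particular, $\sigma^2C_{SI}\to q^2/2$.

Suppose $P_U/P_J>9-4\sqrt2$, that is, $q/2>\kappa$. Then $r_N(d^*)=d^*+\lambda+q/2+o(1)$, which by~\eqref{eq:rJ} eventually exceeds $r_J(d^*)$. Corollary~\ref{cor:free}(b) gives $C_\infty=C_{SI}$. If instead $P_U/P_J<9-4\sqrt2$, then $\omega>0$, and Theorem~\ref{thm:upper} gives $C_\infty<C_{SI}$ for large $\sigma$. This proves (a), and also (b) above the threshold.

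Let $3\le P_U/P_J\le9-4\sqrt2$. Then $\Delta\ge(\sqrt3-\sqrt2)\lambda>3\kappa/4$, so $\omega=\kappa-\Delta$. Theorem~\ref{thm:upper} gives $\sigma^2C_\infty\le2\kappa\Delta$. For the reverse inequality, take $d=\sigma^2/(2\kappa)$ in Theorem~\ref{thm:lower}. Both radii are at most $d+\rho+o(1)$, so
\[
\sigma^2C_\infty\ge\sigma^2\log\frac{d+p}{d+\rho+o(1)}\ \longrightarrow\ 2\kappa\Delta .
\]
This completes (b); the two expressions there agree at the threshold.

Finally, for $\Delta\le\kappa$, Theorem~\ref{thm:upper} gives $\limsup C_\infty/C_{SI}\le4\sqrt{p\Delta}/q$. This tends to zero as $P_U/P_J\downarrow2$, which proves (c).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We studied deterministic dirty paper coding against a jammer who knows the message and the state. The state never changes the threshold for positive capacity, and it costs nothing when $P_J\le\min\{P_U/16,\sigma^2/3\}$. In general, however, the equality between the Costa and SI problems found in~\cite{bdp14} does not extend to this setting. At low SNR and with a strong state, it holds for $P_U/P_J>9-4\sqrt2$ and fails for $2<P_U/P_J<9-4\sqrt2$. Near the lower end of this range, almost all of the capacity is lost.

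The first-order low-SNR capacity for $2<P_U/P_J<3$ remains open, as does the exact loss at a given finite state variance. A formula for all parameters would include the optimal rate of spherical codes as a special case.

\end{document}
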